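\documentclass[12pt]{article}

\usepackage{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{times}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{\bf Comparing the Switch and Curveball Markov Chains by a Reflection and a Sum of Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The switch chain and the Curveball chain are two Markov chains for sampling binary matrices with given row and column sums. For matrices with at least three columns, possibly with forbidden entries, and an irreducible switch chain, Carstens and Kleer bounded the ratio of the two relaxation times from both sides and showed that the switch chain has no negative eigenvalues. Their proof relies on the formula for the spectrum of the Johnson graphs. We give a short, self-contained proof of the whole theorem, with slightly better constants, that uses neither this formula nor a coupling. One bound comes from subtracting from an eigenvector its mirror image, and the other from expanding a sum of squares.
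\end{abstract}

\section{Introduction}
A common way to sample a binary $m\times n$ matrix with prescribed row and column sums (marginals) is to start from one such matrix and repeatedly modify it at random. One may also prescribe a set of \emph{forbidden entries}, which have to remain zero. Forbidding the diagonal, for instance, gives the simple directed graphs with fixed degrees. We consider two algorithms of this kind, both of which begin each step by picking two distinct rows uniformly at random.

The \emph{switch algorithm} of Kannan, Tetali and Vempala (KTV) \cite{KTV} then picks two distinct columns uniformly at random. If the four selected entries read
$$
\begin{pmatrix}1&0\\0&1\end{pmatrix}
\qquad\text{or}\qquad
\begin{pmatrix}0&1\\1&0\end{pmatrix}
$$
and none of them is forbidden, all four are flipped. Otherwise the matrix stays as it is.

The \emph{Curveball algorithm} \cite{Verhelst,Strona} looks at all columns in which the two rows differ and have no forbidden entry. It shuffles these columns uniformly at random, within the two rows only. Such a step is called a \emph{trade}.

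Carstens and Kleer \cite{CK} compared the relaxation times of the resulting Markov chains (see Section \ref{sec:definitions} for definitions). The purpose of this paper is to give a simpler proof of their theorem, in the following form.

\begin{theorem}[Relaxation time comparison]\label{thm:main}
Let $n\geq3$. Fix marginals and forbidden entries for which the switch chain is irreducible and has at least two states, and let $r_{\max}$ be the largest row sum. Then neither the switch chain nor the Curveball chain has a negative eigenvalue, and their respective relaxation times $(1-\lambda_*^s)^{-1}$ and $(1-\lambda_*^c)^{-1}$ satisfy
$$
\frac{4}{n(n-1)}\cdot(1-\lambda_*^s)^{-1}
\ \leq\ (1-\lambda_*^c)^{-1}
\ \leq\ \min\left\{1,\frac{2r_{\max}(r_{\max}+1)}{n(n-1)}\right\}\cdot(1-\lambda_*^s)^{-1}.
$$
\end{theorem}

\noindent In \cite[Theorem 1]{CK} the two numerators are $2$ and $(2r_{\max}+1)^2/2=2r_{\max}(r_{\max}+1)+1/2$, so Theorem \ref{thm:main} implies that result. The hypotheses are those under which it is proved there \cite[Remark 8 and Theorem 13]{CK}. Our proof consists of Lemma \ref{lem:johnson} and an average over pairs of rows. It needs only basic linear algebra of real symmetric matrices.

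\subsection{Related work}
Carstens and Kleer \cite{CK,CK18} observed that, once two rows are fixed, the switch chain splits into walks on Johnson graphs, and that a trade samples a uniform vertex of such a graph. We keep this decomposition. They go on to prove a general theorem comparing a chain with its heat-bath variant, building on Dyer, Greenhill and Ullrich \cite{DGU}, who showed that heat-bath chains have no negative eigenvalues. They then quote the spectrum of the Johnson graphs and apply their theorem with three choices of parameters, leaving $n=3,4$ to the reader in one of them. General comparisons of this type are also given by Qin, Ju and Wang \cite{QJW}.

Fu, Qin and Wang \cite{FQW} recently proved that, without forbidden entries, the lazy switch chain mixes rapidly for all marginals. Their Lemma 3.1 is the left-hand inequality of Theorem \ref{thm:main} in that setting, phrased for the lazy chain, and it already has the improved constant. It is proved by constructing a coupling move by move and invoking path coupling \cite{BD}. That lemma does not address the right-hand inequality or the sign of the eigenvalues.

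We replace the spectrum and the coupling by two arguments of one displayed line each. The first subtracts from an eigenvector its image under a transposition, and evaluates the difference at its maximum. Such differences were used by Vorob'ev, Mogilnykh and Valyuzhenich \cite{VMV} to study supports of eigenvectors of Johnson graphs. Looking at the largest increment of an eigenvector is the idea behind M.-F.~Chen's bound on the spectral gap, see \cite[Theorem 13.1]{LPW}. The second argument is the classical bound on the least eigenvalue of a graph whose edges are partitioned into cliques; see Cioab\u{a}, Elzinga and Gregory \cite[Section 3]{CEG}, where Johnson graphs appear as an example.

Our contribution is to show that these two elementary arguments prove the whole theorem. They give a single matrix inequality, valid for all $n\geq3$, from which every assertion can be read off. The better constants are incidental, and could also be extracted from the Johnson spectrum.

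\section{Framework}

\subsection{Markov chain definitions}\label{sec:definitions}
Let $P$ be a symmetric transition matrix on $N\geq2$ states, with eigenvalues $1=\lambda_0\geq\lambda_1\geq\dots\geq\lambda_{N-1}$, and put $\lambda_*=\max\{\lambda_1,|\lambda_{N-1}|\}$. The \emph{relaxation time} of $P$ is $(1-\lambda_*)^{-1}$. With $\mathbf 1$ the all-ones vector, the spectral theorem gives
\begin{equation}\label{eq:rayleigh}
1-\lambda_1=\min\{f^{\top}(I-P)f \ :\ f\perp\mathbf 1,\ \|f\|=1\}.
\end{equation}
This number is positive when $P$ is irreducible. For symmetric matrices $X$ and $Y$ we write $X\preceq Y$ if $f^{\top}Xf\leq f^{\top}Yf$ for all $f$.

\subsection{Johnson graphs}
Let $u,l\geq0$ be integers. The vertices of the \emph{Johnson graph} $J(u+l,u)$ are the $u$-element subsets of a ground set of size $u+l$. Two of them are adjacent, written $S\sim T$, if $T$ arises from $S$ by exchanging one element of $S$ for one outside $S$. Every vertex thus has $ul$ neighbors. The \emph{Laplacian} of the graph is the symmetric matrix $L$ given by
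$$
(Lf)(S)=\sum_{T\sim S}\big(f(S)-f(T)\big).
$$
We write $\Pi$ for the orthogonal projection onto the constant vectors. All its entries equal $\binom{u+l}{u}^{-1}$, so it is the transition matrix of a jump to a uniform vertex.

\begin{lemma}\label{lem:johnson}
If $u,l\geq1$, then $\ 2(I-\Pi)\preceq L\preceq u(l+1)(I-\Pi)$.
\end{lemma}
\begin{proof}
Both $L$ and $I-\Pi$ vanish on $\mathbf 1$, and $I-\Pi$ is the identity on $\mathbf 1^{\perp}$. It is therefore enough to prove $2\leq\mu\leq u(l+1)$ whenever $Lf=\mu f$ with $f$ non-constant.

\emph{A reflection.} Any vertex can be carried to any other by transpositions of the ground set. So there is a transposition $\sigma$ for which $g(S)=f(S)-f(\sigma S)$ is not identically zero. Since $\sigma$ is an automorphism of the graph, $Lg=\mu g$. Choose $S$ maximizing $g$. As $g$ changes sign under $\sigma$, we have $g(S)>0$ and $\sigma S\neq S$, and hence $\sigma S\sim S$. All terms of the following sum are non-negative, so
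$$
\mu\,g(S)=\sum_{T\sim S}\big(g(S)-g(T)\big)\ \geq\ g(S)-g(\sigma S)=2g(S).
$$
Thus $\mu\geq2$.

\emph{A sum of squares.} Let $R$ range over the $(u-1)$-element subsets of the ground set. The number of such $R$ contained in both $S$ and $T$ is $u$ if $S=T$, one if $S\sim T$, and zero otherwise. Since $\sum_{T\sim S}f(T)=(ul-\mu)f(S)$, we get
$$
0\leq\sum_R\Big(\sum_{S\supset R}f(S)\Big)^2
=\sum_S f(S)\Big(uf(S)+\sum_{T\sim S}f(T)\Big)
=(u+ul-\mu)\|f\|^2 .
$$
Thus $\mu\leq u(l+1)$.
\end{proof}

\section{Binary matrices and the switch chain}
Let $\Omega$ be the set of binary $m\times n$ matrices that have the given marginals and are zero on the forbidden entries. Let $P_s$ and $P_c$ be the transition matrices of the switch and Curveball chains on $\Omega$. They are the averages, over all pairs of rows $\{i,j\}$, of the transition matrices $P_s^{ij}$ and $P_c^{ij}$ of a step in which that pair is picked. We recall the block structure of these matrices from \cite{CK}.

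\begin{definition}[Binomial neighborhood \cite{Verhelst,CK}]
Fix rows $i\neq j$. A column $k$ is \emph{free} in $A\in\Omega$ if $A(i,k)+A(j,k)=1$ and neither $(i,k)$ nor $(j,k)$ is forbidden. The \emph{binomial neighborhood} of $A$ consists of the matrices in $\Omega$ that agree with $A$ except possibly where rows $i,j$ meet these free columns.
\end{definition}

Because column sums are fixed, all matrices in a neighborhood have the same free columns. The neighborhoods for rows $i,j$ therefore partition $\Omega$, and both $P_s^{ij}$ and $P_c^{ij}$ are block diagonal with respect to this partition.

Consider one neighborhood. Let $u$ and $l$ be the numbers of ones that rows $i$ and $j$ have in the free columns, with the two rows named so that $u\leq l$. Because row sums are fixed, these numbers are the same throughout the neighborhood. A matrix in it is determined by the set $S$ of free columns in which row $i$ has a one, and every $u$-element set $S$ of free columns occurs. This identifies the neighborhood with the vertex set of $J(u+l,u)$.

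A trade replaces $S$ by a uniform vertex. A switch takes place exactly when both chosen columns are free and just one of them lies in $S$, and it exchanges the two. Each neighbor of $S$ is then reached with probability $\binom n2^{-1}$. Hence, on this block,
\begin{equation}\label{eq:blocks}
P_c^{ij}=\Pi
\qquad\text{and}\qquad
\binom n2\,(I-P_s^{ij})=L .
\end{equation}
In particular $P_s$ and $P_c$ are symmetric, and $0\preceq P_c\preceq I$ because $0\preceq\Pi\preceq I$.

\subsection{KTV-switch chain}
Put $K=\min\big\{\binom n2,\ r_{\max}(r_{\max}+1)\big\}$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take a block with $u\geq1$. From $u\leq l\leq r_{\max}$ we get $u(l+1)\leq r_{\max}(r_{\max}+1)$. From $u+l\leq n$ we get $u(l+1)\leq\binom n2$: if $u=1$, then $l+1\leq n\leq\binom n2$ as $n\geq3$; and if $u\geq2$, then $u\leq n/2$ and $l+1\leq n-1$. So Lemma \ref{lem:johnson} gives
$$
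2(I-\Pi)\preceq L\preceq K(I-\Pi).
$$
This also holds for $u=0$, when the block has one element and all three matrices are zero. Substituting (\ref{eq:blocks}) in every block and averaging over the pairs of rows, we obtain
\begin{equation}\label{eq:main}
2\,(I-P_c)\ \preceq\ \binom n2\,(I-P_s)\ \preceq\ K\,(I-P_c).
\end{equation}
As $K\leq\binom n2$ and $0\preceq P_c\preceq I$, the right-hand inequality yields $P_s\succeq P_c\succeq0$. So neither chain has a negative eigenvalue, and $\lambda_*=\lambda_1$ for both. By (\ref{eq:rayleigh}) and (\ref{eq:main}),
$$
2\,(1-\lambda_*^c)\ \leq\ \binom n2\,(1-\lambda_*^s)\ \leq\ K\,(1-\lambda_*^c).
$$
The middle term is positive by irreducibility, and hence so is $1-\lambda_*^c$. Dividing by $\binom n2(1-\lambda_*^s)(1-\lambda_*^c)$ gives the theorem.
\end{proof}

\begin{remark}
If $r_{\max}=1$, the two bounds of Theorem \ref{thm:main} coincide, so both are attained. The hypothesis $n\geq3$ cannot be dropped, here or in \cite{CK}. On the two $2\times2$ permutation matrices the switch chain has eigenvalue $-1$ and infinite relaxation time, while the Curveball chain has relaxation time $1$.
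\end{remark}

\subsection{Edge-switch chain}
Inequality (\ref{eq:main}) also contains the results of \cite{CK} on the \emph{edge-switch chain}. This chain picks two of the $\rho$ ones of the matrix uniformly at random, and performs the switch that removes them if there is one. Write $P_e$ for its transition matrix and $\lambda_*^e$ for the corresponding value of $\lambda_*$.

\begin{corollary}
Under the hypotheses of Theorem \ref{thm:main}, let $\kappa=K\binom m2\binom{\rho}{2}^{-1}$. Then
$$
1-\lambda_*^e\leq\kappa\,(1-\lambda_*^c),
$$
and every eigenvalue of $P_e$ is at least $1-\kappa$. If $m=n$ and all marginals equal $d$, then $\kappa\leq1+1/d$.
\end{corollary}
\begin{proof}
A given switch has probability $\binom\rho2^{-1}$ under $P_e$ and $\binom m2^{-1}\binom n2^{-1}$ under $P_s$. So $\binom\rho2(I-P_e)=\binom m2\binom n2(I-P_s)$, and (\ref{eq:main}) gives $I-P_e\preceq\kappa(I-P_c)\preceq\kappa I$. The first two claims follow, using (\ref{eq:rayleigh}) and $\lambda_*^e\geq\lambda_1^e$. In the regular case $\rho=nd$, so $\kappa\leq(d+1)(n-1)/(nd-1)\leq(d+1)/d$.
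\end{proof}

This recovers \cite[Theorems 14 and 15, Corollary 16]{CK}, where the constant for regular marginals is $1+1/d+1/(4d^2)$.

\section{Conclusion}
The comparison of the two chains rests on two features of the switches on a fixed pair of rows. First, exchanging two free columns is a symmetry that moves each state by at most one switch. This limits how much faster the Curveball chain can be. Second, the switches fall into cliques, with only $u$ cliques through each state. For $n\geq3$ this shows that the Curveball chain relaxes at least as fast as the KTV-switch chain, and that the latter has no negative eigenvalues.

\end{document}
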